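\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,times}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gS}{\nabla_{\!\mathcal S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Without Smoothness, MGDA Fails and\\ Its Fast Approximation Converges, Provably}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple gradient descent algorithm (MGDA) and its relatives are analyzed for smooth or generalized smooth losses, but they are run on ReLU networks, which are not differentiable. We show that this gap changes which algorithms are correct. First, every method whose task weights react to the Gram matrix of the gradients, and use no other information, fails on some piecewise affine problem. It can circle forever away from all Pareto stationary points, or drive all losses to $+\infty$, although every gradient it sees is exact. This covers MGDA, its single-loop and double-sampling versions, PCGrad, CAGrad, Nash-MTL and FairGrad. Among continuous memoryless rules, only constant weights converge. Second, MGDA with fast approximation (MGDA-FA), which reads loss differences instead, succeeds on locally Lipschitz subanalytic losses, also with mini-batches. Its iterates and weights converge, the limit is Pareto stationary, and no loss ever rises by more than a prescribed amount. It reaches $\epsilon$-accuracy in polynomially many steps, and its trajectories approach the nonsmooth conflict-avoidant flow, using one backward pass per step.
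\end{abstract}

\section{Introduction}
Training one model for $K$ tasks is a multi-objective optimization (MOO) problem,
\begin{equation}
\min_{x\in\R^m}F(x):=(f_1(x),\dots,f_K(x)).
\end{equation}
A step that helps one task may hurt another. MGDA \citep{desideri} prevents this by following the conflict-avoidant (CA) direction, which is the shortest vector in the convex hull of the task gradients. After \citet{sener} brought it to deep learning, many related methods appeared, including PCGrad \citep{pcgrad}, CAGrad \citep{cagrad}, Nash-MTL \citep{nash} and FairGrad \citep{fairgrad}. All of them compute task weights from the Gram matrix $\nabla F(x)^\top\nabla F(x)$.

The standard analyses assume Lipschitz gradients. \citet{source} argued that this is unrealistic for neural networks and proved that single-loop MGDA converges under generalized smoothness, where the Hessian norm may grow with the gradient norm. They also analyzed MGDA-FA, which follows FAMO \citep{famo} in replacing the Gram matrix by a difference of losses. They treat it as a cheap approximation of MGDA and leave the analysis of its stochastic version open.

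Generalized smoothness still requires differentiability, and a single ReLU unit destroys that. For one task this does no harm, because stochastic gradient descent finds stationary points of such losses \citep{ddkl,bp}. It is natural to expect the same for several tasks.
\begin{itemize}
\item[Q.] \emph{Does MGDA converge, and does it still avoid conflict, on the nonsmooth losses of neural networks? If not, can an equally cheap method do both?}
\end{itemize}
There are {\bf two difficulties}. First, the iterates oscillate across the kinks of the losses at every step size, so the Taylor expansion that justifies both MGDA and MGDA-FA has an error as large as its main term. Second, the CA direction at a kink depends on the whole subdifferential of every task, whereas a backward pass returns one vector. We answer the first part of the question negatively and the second positively.

\subsection{Our Contributions}
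\noindent\textbf{Gram matrices do not suffice.} No method that chooses its weights from Gram matrices can avoid conflict, whatever memory it has (Proposition~\ref{prop:harm}). If its weights react to these matrices, it cannot even approach Pareto stationarity (Theorem~\ref{thm:fail}). The failure occurs with exact gradients, for all small step sizes, and from almost every point of an open set. A continuous memoryless rule converges on all coercive piecewise affine problems if and only if it is constant (Corollary~\ref{cor:iff}).

\smallskip
\noindent\textbf{Loss differences do.} Stochastic MGDA-FA satisfies the descent inequality of smooth exact MGDA, for every task and every time interval, up to an additive $\epsilon$ (Theorem~\ref{thm:finite}). This gives complexity polynomial in $1/\epsilon$, with an exponent that depends on the instance. Its limiting trajectories follow the nonsmooth CA direction (Theorem~\ref{thm:flow}). With diminishing step sizes, its iterates and weights converge (Theorem~\ref{thm:conv}). These results hold in particular on the instances where MGDA fails. Table~\ref{tab} gives a summary.

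\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Weights read & Generalized smooth & Nonsmooth (this paper)\\
\midrule
Single-loop MGDA & Gram matrix & stationarity & fails (Theorem~\ref{thm:fail})\\
MGDA with double sampling & Gram matrix & stationarity & fails (Theorem~\ref{thm:fail})\\
MGDA-FA & loss differences & stationarity & converges (Theorems~\ref{thm:finite}--\ref{thm:conv})\\
Stochastic MGDA-FA & loss differences & left open & converges (Theorems~\ref{thm:finite}--\ref{thm:conv})\\
\bottomrule
\end{tabular}
\caption{The algorithms of \citet{source}. The third column lists the results of that paper, where ``stationarity'' means a small average of $\|\nabla F(x_t)w_t\|^2$.}
\label{tab}
\end{table}

\subsection{Related Works}
\noindent\textbf{Gradient-based MOO.} Sampling noise biases the MGDA direction \citep{smg}, and \citet{zhou} showed that it can prevent MGDA, PCGrad and CAGrad from converging. Remedies include gradient tracking \citep{moco}, double sampling \citep{modo,sdmgrad} and growing batches \citep{smg,chen26}. In our examples a kink plays the role of the noise, and neither double sampling nor larger batches remove it. Recent analyses of aggregation rules and CA distances concern differentiable losses \citep{hu,huang,chayti}. Our Lyapunov functions come from the smooth analyses of \citet{modo} and \citet{source}. The impossibility theorem of \citet{letcher} is about games, in which each loss controls its own parameters. \citet{kurin} found empirically that constant weights are hard to beat.

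\smallskip
\noindent\textbf{Nonsmooth optimization.} \citet{agg} studied the nonsmooth CA flow for convex objectives. \citet{gebken} gave a descent method for Lipschitz objectives, with an inner loop that collects subgradients of all objectives. For one definable objective, \citet{ddkl} and \citet{bp} showed that limit points of the stochastic subgradient method are stationary, building on the projection formula of \citet{bdls}. \citet{lai} proved convergence of the deterministic iterates for steps of order $1/t$, and \citet{chzhen} obtained rates. We borrow from the last two papers the idea of comparing iterates with their projections onto strata at nested scales. The use of Whitney's condition (b) as uniform semismoothness appears in \citet{ddj}. These results concern one fixed function, whereas our weights are driven by the oscillating losses themselves.

\section{Preliminaries}
We write $\W$ for the probability simplex in $\R^K$, $e_i$ for its vertices, $\Pi_\W$ for the projection onto it and $\one$ for the all-ones vector. Jacobians are $m\times K$ matrices with one column per task. Norms are Euclidean or spectral.

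\subsection{Nonsmooth losses}
\emph{Definable} means globally subanalytic \citep{vdd}. The restriction to a closed ball of any finite composition of real analytic functions and maxima is definable. Following \citet{bp}, we model backpropagation by a set-valued Jacobian.

\begin{definition}\label{def:cons}
Let $F$ be locally Lipschitz. A locally bounded map $\J:\R^m\rightrightarrows\R^{m\times K}$ with nonempty values and closed graph is a \emph{conservative Jacobian} of $F$ if, for every absolutely continuous curve $x(\cdot)$ and almost every $\tau$, we have $\frac{d}{d\tau}F(x(\tau))=J^\top\dot x(\tau)$ for all $J\in\J(x(\tau))$.
\end{definition}

Suppose $F$ is definable on balls. Then the product of the Clarke subdifferentials of the $f_i$ is a conservative Jacobian. So is the graph closure of the matrix that backpropagation computes from definable locally Lipschitz layers, and so is any finite average of such maps \citep{bp}.

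\subsection{Pareto stationarity and the CA direction}
\begin{definition}
For $r\ge0$, let $D_r(x)=\conv\{Je_i: J\in\J(y),\ \|y-x\|\le r,\ i\in[K]\}$, and let $d^*_r(x)$ be the shortest vector in this compact set. The \emph{CA direction} is $d^*(x)=d^*_0(x)$. A point $x$ is \emph{Pareto stationary} if $d^*(x)=0$, and \emph{$\epsilon$-accurate} if $\|d^*_\epsilon(x)\|\le\epsilon$.
\end{definition}
For $C^1$ losses with $\J=\{\nabla F\}$, the vector $d^*$ is the usual MGDA direction. The radius $r$ is the standard relaxation of \citet{goldstein}.

\section{MGDA Algorithms without Smoothness}
\subsection{Gram Methods}
\begin{definition}\label{def:gram}
A \emph{Gram method} iterates $x_{t+1}=x_t-\alpha_t\nabla F(x_t)w_t$, where $\alpha_t>0$ and $w_t\in\W$ are arbitrary functions of the matrices $\Gamma_k=\nabla F(x_k)^\top\nabla F(x_k)$, $k\le t$.

It is \emph{reactive} if there are matrices $\Gamma^+,\Gamma^-\succeq0$, disjoint nonempty closed convex sets $\W^+,\W^-\subset\W$, and numbers $\delta>0$, $H\ge0$ with the following property for each sign. Whenever $\|\Gamma_k-\Gamma^\pm\|\le\delta$ for all $s\le k\le t$ and $\sum_{k=s}^{t-1}\alpha_k\ge H$, we have $w_t\in\W^\pm$.
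\end{definition}
In words, there are two Gram matrices that lead to different weights when they are shown to the method for long enough.

\begin{lemma}\label{lem:react}
Let $K\ge2$. The following Gram methods are reactive.
\begin{enumerate}
\item[(i)] Any rule $w_t=W(\Gamma_t)$ with $W$ continuous and nonconstant on the positive definite matrices.
\item[(ii)] Single-loop MGDA, $w_{t+1}=\Pi_\W(w_t-\beta_t(\Gamma_t+\rho I)w_t)$, with or without warm start, for $\rho\in[0,1]$ and $\alpha_t\le\beta_t\le1/2$. Here $\Gamma^\pm,\W^\pm,\delta,H$ depend only on $K$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:react}. Part (i) covers exact MGDA, Nash-MTL, PCGrad with a fixed task order, and CAGrad and FairGrad with a positive parameter. Some of these use nonnegative weights that do not sum to one, and we absorb the sum into $\alpha_t$. Our instances have finitely many Gram matrices, so this changes the step sizes by bounded factors. Part (ii) also covers double sampling, which reduces to it when there is no noise.

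\subsection{Stochastic MGDA with Fast Approximation}
Algorithm~\ref{alg} is the MGDA-FA of \citet{source} with mini-batches $\zeta_t,\zeta_t'$, with $\rho=0$, and without warm start. The parameter $\eta=\beta_t/\alpha_t$ is the ratio of their two step sizes. The vector $J(x_t;\zeta_t)w_t$ costs one backward pass, and the weight update costs two forward passes.

\begin{algorithm}[h]
\caption{Stochastic MGDA-FA}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} $x_0\in\R^m$, $w_0\in\W$, ratio $\eta\ge1$
\FOR{$t=0,1,\dots$}
\STATE draw fresh independent samples $\zeta_t,\zeta_t'$
\STATE $x_{t+1}=x_t-\alpha_tJ(x_t;\zeta_t)w_t$
\STATE $w_{t+1}=\Pi_\W\big(w_t+\eta\,[F(x_{t+1};\zeta_t')-F(x_t;\zeta_t')]\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Non-convergence of Gram Methods}\label{sec:neg}
In this section $\J$ is the product of the Clarke subdifferentials. A convex example in the plane shows the mechanism.

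\begin{proposition}\label{prop:harm}
Let $f(\sigma,z)=\sigma+\sqrt3\,|z|$ and $g(\sigma,z)=-2\sigma$. Run any Gram method from $x_0=(\sigma_0,z_0)$ on the two problems $(f,g)$ and $(g,f)$. For all but countably many $z_0$ and for every $t$, one of the two runs satisfies
$f(x_t)\ge f(x_0)+\frac12\sum_{k<t}\alpha_k-\sqrt3\,|z_0|$.
\end{proposition}
\begin{proof}
Off the line $z=0$, both problems have the Gram matrix $\left(\begin{smallmatrix}4&-2\\-2&4\end{smallmatrix}\right)$. So both runs use one sequence $(\alpha_t,w_t)$ that does not depend on $x_0$, and only countably many $z_0$ ever lead to $z=0$. Step $t$ changes $\sigma$ by $\alpha_t(2w_{t,2}-w_{t,1})$ in one run and by $\alpha_t(2w_{t,1}-w_{t,2})$ in the other. These add up to $\alpha_t$.
\end{proof}

Taking the maximum of each loss with $\|x\|_\infty-R$, for large $R$, makes the example coercive without changing its first $t$ steps. Exact MGDA uses $w_t=(\frac12,\frac12)$ here. Its distance to the CA direction is zero at every iteration, and yet $f$ grows linearly in $\sum_k\alpha_k$. The $z$-component of the gradient keeps changing sign, so it produces no net motion, but its square stays in the Gram matrix. By switching such kinks on and off, an instance can dictate the weights.

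\begin{theorem}\label{thm:fail}
Consider a reactive Gram method. There are nonnegative, coercive, continuous piecewise affine losses $f_1,\dots,f_K$ on $\R^{K+2}$ with finitely many pieces, a nonempty open set $U$, and constants $c,\bar\alpha>0$, all depending only on $\Gamma^\pm,\W^\pm,\delta,H$, with the following property. For almost every $x_0\in U$, if $\alpha_t\le\bar\alpha$ and $\sum_t\alpha_t=\infty$, then
\begin{enumerate}
\item[(i)] $F$ is affine near every $x_t$, and $\|d^*_c(x_t)\|\ge c$ for all $t$;
\item[(ii)] the iterates are bounded, and there are infinitely many disjoint time intervals over each of which all $K$ losses increase by at least $1$.
\end{enumerate}
If the losses may be Lipschitz with locally finitely many pieces, then (ii) can be replaced by $f_i(x_t)\to+\infty$ for all $i$.
\end{theorem}

The proof is in Appendix~\ref{app:fail}. The iterates travel along a track with two kinds of stretches. On the first, the kinks force $w_t\in\W^+$, and the tasks that these weights favor gain at the expense of the others. On the second, the roles are reversed. Each stretch is a descent for the current weights, but over the two together every loss rises.

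\begin{corollary}\label{cor:iff}
Let $W$ be a continuous map from the positive semidefinite matrices to $\W$. Consider $w_t=W(\Gamma_t)$ and $\alpha_t=1/(t+t_0)$. This method converges to a Pareto stationary point on every coercive piecewise affine problem, for almost every $x_0$ and all large integers $t_0$, if and only if $W$ is constant.
\end{corollary}
\begin{proof}
A nonconstant $W$ is nonconstant on the dense set of positive definite matrices, so Lemma~\ref{lem:react} and Theorem~\ref{thm:fail} apply. If $W\equiv w$, apply Theorem~\ref{thm:conv} below to the single loss $\ip{w}{F}$. Its Clarke subdifferential is contained in $D_0$.
\end{proof}

\section{Convergence Analysis of MGDA-FA}\label{sec:pos}
\begin{assumption}\label{a1}
$F$ is locally Lipschitz with a conservative Jacobian $\J$, and the restrictions of $F$ and $\J$ to every closed ball have definable graphs.
\end{assumption}
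\begin{assumption}\label{a2}
The set $\mathcal L=\{x: f_i(x)\le f_i(x_0)+2\text{ for all }i\}$ is bounded.
\end{assumption}
\begin{assumption}\label{a3}
$\mathbb E F(x;\zeta)=F(x)$ and $\mathbb E J(x;\zeta)\in\J(x)$. On every ball, $\|J(x;\zeta)\|$ and the Lipschitz constant of $F(\cdot;\zeta)$ are bounded uniformly in $\zeta$.
\end{assumption}
Assumptions~\ref{a1} and~\ref{a3} hold for mini-batch backpropagation on a finite data set, for any network and losses composed of ReLU, max-pooling and analytic operations such as softmax. Assumption~\ref{a2} holds as soon as one loss is coercive, for example through weight decay. When the oracles are exact, the conclusions below hold surely.

\subsection{Constant step sizes}
\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{a1}--\ref{a3} hold. There are $Q,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Set $\eta=2/\epsilon$, $\alpha_t=\alpha\le\epsilon^Q$ and $T=\lceil\epsilon^{-3}/\alpha\rceil$. With probability at least $1-\epsilon$, for all $i\in[K]$ and all $0\le s\le t\le T$,
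\begin{equation}\label{eq:main}
f_i(x_t)\le f_i(x_s)-\frac{\alpha}{2}\sum_{k=s}^{t-1}\|d^*_\epsilon(x_k)\|^2+\epsilon .
\end{equation}
In particular, $\frac1T\sum_{t=0}^{T-1}\|d^*_\epsilon(x_t)\|^2\le\epsilon^2$.
\end{theorem}
With $\alpha=\epsilon^Q$, the algorithm visits an $\epsilon$-accurate point within $\lceil\epsilon^{-Q-3}\rceil$ backward passes. The proof is in Appendix~\ref{app:finite}. It uses the $K$ functions
\begin{equation}\label{eq:V}
V_i(x,w)=f_i(x)+\frac1{2\eta}\|w-e_i\|^2\ \in\ [f_i(x),\,f_i(x)+1/\eta].
\end{equation}
Because the weights read true loss differences, the increment of every $V_i$ is at most $\ip{w_t}{F(x_{t+1})-F(x_t)}$, up to noise and a second-order term. No Taylor expansion of $F$ is needed for this. We then build a smooth map close to $F$ whose Jacobian is nearly $M(x)J$ for every $J\in\J(x)$. The matrix $M(x)$ is positive semidefinite and is {\bf the same for all tasks}. Hence the step is a descent step for the smoothed weighted loss, whatever the weights are. Summation by parts transfers this descent to $F$.

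Proposition~\ref{prop:harm} shows that a small CA distance at each iteration says little at a kink. What matters is the direction of the net motion, and MGDA-FA gets this direction right.

\begin{theorem}\label{thm:flow}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\epsilon_j\in(0,\epsilon_0]$ be summable. Let $\bar x_j$ be the linear interpolation of a run with the parameters of Theorem~\ref{thm:finite} for $\epsilon_j$, with $\bar x_j(\alpha t)=x_{\min\{t,T\}}$. Almost surely, $(\bar x_j)$ is relatively compact for locally uniform convergence, and every limit curve satisfies
\[
\dot x(\tau)=-d^*(x(\tau))\qquad\text{for almost every }\tau\ge0 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:flow}. The direction $d^*$ involves all generalized gradients of all tasks, although the algorithm only ever computes weighted gradients.

\subsection{Diminishing step sizes}
\begin{theorem}\label{thm:conv}
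Let Assumptions~\ref{a1}--\ref{a3} hold. There is $p_0<1$ with the following property. Let $p\in(p_0,1]$, $a>0$, $\eta\ge1$ and $\delta\in(0,1)$, and set $\alpha_t=a(t+t_0)^{-p}$ with $t_0$ large enough. With probability at least $1-\delta$,
\begin{enumerate}
\item[(i)] $f_i(x_t)\le f_i(x_s)+1/\eta+\delta$ for all $i\in[K]$ and all $0\le s\le t<\infty$;
\item[(ii)] $(x_t,w_t)$ converges to a pair $(x_\infty,w_\infty)$ with $0\in\conv\{Jw_\infty:J\in\J(x_\infty)\}$. In particular, $x_\infty$ is Pareto stationary.
\end{enumerate}
\end{theorem}
The choice $p=1$ works for every instance. The proof is in Appendix~\ref{app:conv}. A single definable loss has finitely many stationary values on a ball, which is the basis of the usual argument. Pareto stationary values typically form a continuum. We use instead that all $K$ functions in \eqref{eq:V} decrease up to summable errors, together with a \L ojasiewicz inequality for their minimum.

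\section{Conclusion}
For smooth losses, Gram matrices and loss differences give nearly the same weight update. At a kink they do not, and only the loss differences lead to a correct algorithm. Several questions remain. Our exponents $Q$ and $p_0$ are not explicit. Theorem~\ref{thm:fail} is a worst-case statement, and we have not measured how large the effect is in trained networks. It also says nothing about methods that average Jacobians over time, such as MoCo \citep{moco}.

\appendix
\section{Detailed Proofs for Gram Methods}
\subsection{Proof of Lemma~\ref{lem:react}}\label{app:react}
(i) Choose positive definite $\Gamma^\pm$ with $W(\Gamma^+)\ne W(\Gamma^-)$. Take disjoint closed balls in $\W$ around these two values, $H=0$, and $\delta$ small.

(ii) Let $\Gamma^+=I-\frac12e_1e_1^\top$ and $\Gamma^-=I-\frac12e_2e_2^\top$. The minimizer $w^\pm$ of $w^\top(\Gamma^\pm+\rho I)w$ over $\W$ has entries proportional to $1/(\Gamma^\pm_{ii}+\rho)$. Hence $\pm(w^\pm_1-w^\pm_2)\ge1/(4K)$. It is a fixed point of the update with $\Gamma_t=\Gamma^\pm$, and the eigenvalues of $\Gamma^\pm+\rho I$ lie in $[\frac12,2]$. So $\|\Gamma_k-\Gamma^\pm\|\le\delta$ implies
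\[
\|w_{k+1}-w^\pm\|\le(1-\beta_k/2)\|w_k-w^\pm\|+\beta_k\delta .
\]
Under the hypothesis in Definition~\ref{def:gram}, this gives $\|w_t-w^\pm\|\le\sqrt2e^{-H/2}+2\delta$. Choose $H,\delta$ so that this is at most $1/(16K)$, and let $\W^\pm=\{w\in\W:\pm(w_1-w_2)\ge1/(8K)\}$. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
\textbf{Step 1: the losses in track coordinates.} The sets $\W^\pm$ can be strictly separated, and $\ip{\one}{w}=1$ on $\W$. So there is $u\in\R^K$ with $\pm\ip uw\le-2$ on $\W^\pm$. For $\lambda>0$ put $v^\pm=\lambda(\one\pm u)$. Then
\begin{equation}\label{eq:slopes}
\ip{v^\pm}{w}\le-\lambda\quad\text{for }w\in\W^\pm,\qquad v^++v^-=2\lambda\one .
\end{equation}
We use a coordinate $\sigma\in\R/\Lambda\mathbb Z$ along the track, a transverse coordinate $n\in\R$, and $z\in\R^K$. The constants $\lambda,b,\kappa,\mu>0$ are fixed in Step 2, and $\Lambda=14b+2\lambda b/\mu$. We call $[0,14b]$ the \emph{block} and $[14b,\Lambda]$ the \emph{return}.

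The gate $\chi^+(\sigma)$ equals $1$ on the \emph{plateau} $[b,6b]$, vanishes outside $[0,7b]$, and is affine on the two remaining \emph{ramps}. Its \emph{climb} is $[2b,6b]$. The gate $\chi^-$ and its plateau, ramps and climb are the translates by $7b$. Let $h$ be the continuous $\R^K$-valued function with $h(0)=0$ whose derivative is $v^\pm$ on the two climbs, $-\lambda\one$ on the rest of the block, and $-\mu\one$ on the return. By \eqref{eq:slopes},
\begin{equation}\label{eq:rise}
h(14b)-h(0)=(8\lambda b-6\lambda b)\one=2\lambda b\,\one ,
\end{equation}
so $h$ is $\Lambda$-periodic. Let $C^\pm=(\Gamma^\pm)^{1/2}$, $\psi(r)=\operatorname{dist}(r,2\mathbb Z)\in[0,1]$, and
\[
\phi_i(\sigma,n,z)=h_i(\sigma)+\kappa\,|n-\chi^+(\sigma)-\chi^-(\sigma)|+\kappa\|z\|_1+\sum_{\pm}\sum_{j=1}^KC^\pm_{ji}\min\{\psi(z_j),\chi^\pm(\sigma)\}.
\]
Step 3 defines functions $\sigma(y),n(y)$ of $y\in\R^2$ with gradients of norm at most $2$. The losses are $f_i(y,z)=\phi_i(\sigma(y),n(y),z)$.

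\smallskip
\textbf{Step 2: the constants.} Let $\gamma=\max|C^\pm_{ji}|$ and $P=\lambda(2+\|u\|_\infty)$. On a plateau, the $z$-rows of $\nabla F$ form the matrix $SC^\pm+\kappa\operatorname{sign}(z)\one^\top$, where $S$ is diagonal with entries $\psi'(z_j)\in\{-1,1\}$. The entries of the $y$-rows are $O(\lambda+\kappa)$. The Gram matrix there is therefore $\Gamma^\pm+O(\lambda^2+\kappa)$, with a constant that depends only on $K,u,\Gamma^\pm$. We make the following choices in order.
\begin{enumerate}
\item Fix $\lambda$ and $\kappa_0\le1/(K+1)$ so that, for $\kappa\le\kappa_0$, this Gram matrix is within $\delta$ of $\Gamma^\pm$.
\item Let $b=\max\{4(1+K\gamma)/\lambda,\ 3P(H+2)\}$, $T_1=75b/\lambda+1$ and $Z=2+(\gamma+1)T_1$.
\item Let $\kappa=\min\{\kappa_0,1/(24T_1)\}$.
\item Fix $\mu\le\lambda/2$ so small that $\Lambda\ge20\pi$ and $(2\lambda b/\mu-3P)/(3\mu)\ge4Z/\kappa$.
\end{enumerate}
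Off the ramps we have $\partial_\sigma\phi_i=h_i'$, and on them $|\partial_\sigma\phi_i-h_i'|\le(1+K\gamma)/b\le\lambda/4$. Hence $|\partial_\sigma\phi_i|\le P$. Moreover $|\partial_{z_j}\phi_i|\le\gamma+1$, and $\partial_n\phi_i=\kappa\operatorname{sign}(n-\chi^+-\chi^-)$ for every $i$.

\smallskip
\textbf{Step 3: closing the track.} Let $R=\Lambda/2\pi\ge10$. On the annulus $|\|y\|-R|\le2$, the functions $R\arg y$ and $\|y\|-R$ have orthogonal gradients with norms in $[5/6,5/4]$. Take a fine regular triangulation of the plane, and let $\mathcal A$ be the union of the triangles that meet $\{|\|y\|-R|\le1\}$. Let $\sigma(y)$ and $n(y)$ be the piecewise affine interpolants of the two functions on $\mathcal A$. Their values and gradients converge uniformly as the mesh is refined. So for a fine mesh there is $r_0>0$ such that, for the gradients on any triangles containing points $y,y'$ with $\|y-y'\|\le r_0$,
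\[
\ip{\nabla\sigma(y)}{\nabla\sigma(y')},\ \ip{\nabla n(y)}{\nabla n(y')}\in[\tfrac12,2],\qquad
|\ip{\nabla\sigma(y)}{\nabla n(y')}|\le\min\Big\{\frac{\mu}{4\kappa},\frac{\kappa}{4P}\Big\}.
\]
Consequently, if $g=p\nabla\sigma(y)+q\nabla n(y)$ with $|p|\le P$ and $|q|=\kappa$, then
\begin{equation}\label{eq:chart}
\ip{\nabla n(y')}{g}/q\in[\tfrac14,3],\qquad\text{and}\qquad\ip{\nabla\sigma(y')}{g}/p\in[\tfrac14,3]\ \text{ if }|p|\ge\mu .
\end{equation}
Each $f_i$ has finitely many affine pieces on the compact polyhedron $\mathcal A\times[-Z,Z]^K$. Extend it over a compatible triangulation of a large cube so that it equals $\|x\|_\infty$ on the boundary, and by $\|x\|_\infty$ outside. Adding a constant makes it nonnegative. Let $U$ be the set where $\sigma$ is interior to the return and $|n|,\|z\|_\infty<1/8$.

Up to a null set, space is a countable union of open polyhedra on which $F$ and all its ingredients are affine. If $x_0,\dots,x_{t-1}$ lie in prescribed polyhedra, then $x_t-x_0$ is a fixed vector. So the initial points for which some iterate hits the null set lie in countably many translates of it. We exclude them.

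\smallskip
\textbf{Step 4: the iterates circle forever.} Take $\bar\alpha\le1/24$ so small that every step is shorter than $\min\{r_0,1/4\}$. Let $p_t$ and $q_t$ be the partial derivatives of $\ip{w_t}{\phi}$ in $\sigma$ and $n$ at $x_t$. We show by induction that
\begin{equation}\label{eq:inv}
|n_t|\le\tfrac14,\qquad\|z_t\|_\infty\le Z-1,\qquad p_t\le-\tfrac34\lambda\text{ in the block},\qquad p_t=-\mu\text{ on the return},
\end{equation}
and that $|n_t|,\|z_t\|_\infty\le1/8$ at each entry into the block. When \eqref{eq:inv} holds at time $t$, integrating \eqref{eq:chart} along the step gives
\begin{equation}\label{eq:dyn}
\sigma_{t+1}=\sigma_t-\theta_t\alpha_tp_t,\qquad n_{t+1}=n_t-\theta_t'\alpha_tq_t,\qquad\theta_t,\theta_t'\in[\tfrac14,3].
\end{equation}

\emph{The bound on $p_t$.} Outside the climbs it holds for all weights. Suppose $x_t$ is on a climb. So far $\sigma$ has increased at each step $k$, by at most $3P\alpha_k$. Let $s$ be the time of entry into the current plateau. Then $x_s,\dots,x_t$ all lie on this plateau, and $\sum_{k=s}^{t-1}\alpha_k\ge b/(3P)-1\ge H$. Reactivity gives $w_t\in\W^\pm$, and \eqref{eq:slopes} gives $p_t\le-\lambda$.

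\emph{The bounds on $n_t,z_t$.} By \eqref{eq:dyn}, the step sizes in one passage through the block sum to at most $14b\cdot16/(3\lambda)+1\le T_1$. During the passage, $n$ moves by at most $3\kappa T_1\le1/8$ and each $z_j$ by at most $(\gamma+1)T_1$. On the return, each of $n,z_1,\dots,z_K$ steps toward zero by an amount in $[\kappa\alpha_t/4,3\kappa\alpha_t]$. Its absolute value $\ell_t$ thus obeys $\ell_{t+1}\le\max\{\ell_t-\kappa\alpha_t/4,\,1/8\}$. The step sizes on a full return sum to at least $(2\lambda b/\mu-3P)/(3\mu)\ge4Z/\kappa$. Hence $\ell_t\le1/8$ at the next entry. At the first entry this follows from $x_0\in U$. The induction is complete.

Since $\sum_t\alpha_t=\infty$, the iterates make infinitely many laps. At the first iterate in a block, $\phi_i\le h_i(0)+\kappa(K+1)/8+O(\bar\alpha)$. At the first iterate after it, $\phi_i\ge h_i(14b)-O(\bar\alpha)$. Since $\lambda b\ge4$, equation \eqref{eq:rise} proves (ii) for small $\bar\alpha$.

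\smallskip
\textbf{Step 5: no iterate is nearly stationary.} Choose $c\le\min\{r_0,1/4,\kappa/8,\mu/8\}$ so that $n$ and $\chi^++\chi^-$ vary by at most $1/8$ on the ball of radius $c$ around each $x_t=(y_t,z_t)$.

If $\chi^++\chi^-\ge3/4$ at $x_t$, then $\partial_n\phi_i=-\kappa$ on this ball for all $i$. By \eqref{eq:chart}, every vector in $D_c(x_t)$ has inner product at least $\kappa/4$ with $-\nabla n(y_t)$. Otherwise the ball misses both plateaus, so $\partial_\sigma\phi_i\le-\mu$ on it for all $i$. Then every vector in $D_c(x_t)$ has inner product at least $\mu/4$ with $-\nabla\sigma(y_t)$. Both test vectors have norm at most $2$, which proves (i).

\smallskip
\textbf{Step 6: divergence.} Let $\sigma,n$ be Cartesian coordinates instead, and define $f_i$ by $\phi_i$, plus a constant, on all of $\R^{K+2}$. Repeat the block and the return periodically for $\sigma\ge0$, with the same lengths but with slope $-\mu\one/2$ on the returns. Treat $\sigma<0$ as a return. Then $h(\sigma+\Lambda)=h(\sigma)+\lambda b\one$ for $\sigma\ge0$, so the losses are Lipschitz and coercive. Steps 4 and 5 apply with $\mu/2$ in place of the return slope $\mu$. They give (i) and $\sigma_t\to\infty$, and hence $f_i(x_t)\to\infty$ for all $i$. \qed

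\section{Geometric Lemmas}\label{app:geo}
Fix a closed ball $X$ that contains the $1$-neighborhood of $\mathcal L$, and a closed ball $B$ that contains the $2$-neighborhood of $X$. Let $G\ge1$ bound $\J$, $J(\cdot;\zeta)$ and the Lipschitz constants of $F(\cdot;\zeta)$ on $B$.

We use the following standard facts \citep{vdd}.
\begin{itemize}
\item Sets described by first-order formulas in definable sets are definable. Every definable family of nonempty sets has a definable selection.
\item A definable map on a definable manifold is continuous off a set of smaller dimension. A definable subset with empty interior in the manifold has smaller dimension. A definable function of one variable is piecewise continuous, and piecewise constant or strictly monotone.
\item A definable function on $(0,1)$ is given near $0$ by a convergent Puiseux series with finitely many negative powers.
\item A compact definable set has a finite definable $C^3$ Whitney stratification compatible with any finite family of definable subsets. The frontier of each stratum is a union of strata of smaller dimension.
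\end{itemize}
The Whitney conditions say the following. Suppose that points $x_j$ of one stratum tend to a point $y$ of a stratum $S$ and that their tangent spaces tend to $\mathcal T$. Then (a) $\mathcal T\supset T_yS$, and (b) $\mathcal T$ contains every limit of the lines $\R(x_j-y_j)$ with $S\ni y_j\to y$.

\begin{lemma}\label{lem:strat}
The ball $B$ has a finite definable $C^3$ stratification, with at least one stratum of dimension zero, such that $F$ is $C^3$ on each stratum and the following hold. Let $P(y)$ be the projector onto the tangent space of the stratum through $y$, and let $\gS F(y)$ be the matrix of gradients along that stratum.
\begin{enumerate}
\item[(S1)] $P(y)J=\gS F(y)$ for all $J\in\J(y)$.
\item[(S2)] If $x_j\to y$ in $B$ and $P(y)u=u$, then $P(x_j)u\to u$.
\item[(S3)] If $x_j\to y$ in $B$, $y_j\to y$ in the stratum of $y$, and $J_j\in\J(x_j)$, then
$F(x_j)-F(y_j)=J_j^\top(x_j-y_j)+o(\|x_j-y_j\|)$.
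\end{enumerate}
\end{lemma}
\begin{proof}
(S1) is the projection formula of \citet{bp}, and we recall the reason. Partition $B$ into definable manifolds on which $F$ is $C^1$. If (S1) failed on an open subset of one of them, a locally continuous selection of offending matrices would violate Definition~\ref{def:cons} along a short arc. So it fails on a set of smaller dimension, and we repeat the argument inside that set. The formula persists when the resulting partition is refined.

Take a Whitney stratification of the graph of $F|_B$ compatible with this partition and with one point. Since $F$ is Lipschitz, the graph has no vertical tangent vectors. Its strata therefore project diffeomorphically onto strata of $B$ on which $F$ is $C^3$. Condition (a) gives (S2). For (S3), pass to a subsequence along which the $x_j$ lie in one stratum, $J_j\to J$, and the tangent spaces and secant lines of the graph converge. By (S1), the tangent space over $x_j$ lies in $\{(v,J_j^\top v):v\in\R^m\}$. By condition (b), the limit secant lies in $\{(v,J^\top v):v\in\R^m\}$. The secants have length comparable to $\|x_j-y_j\|$, which proves (S3).
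\end{proof}

\begin{lemma}[Common smoothing]\label{lem:smooth}
There are $q\ge3$ and $\xi_0\in(0,1/(2G)]$ with the following property. For each $\xi\in(0,\xi_0]$ there are $C^2$ maps $F_\xi$ and $p_\xi$ from a neighborhood of $X$ to $\R^K$ and $\R^m$, and a definable field of symmetric matrices $0\preceq M_\xi(x)\preceq\frac54I$, such that for all $x\in X$, $J\in\J(x)$ and $w\in\W$:
\begin{enumerate}
\item[(a)] $\|F_\xi(x)-F(x)\|\le\xi$ and $\|p_\xi(x)-x\|\le\xi$;
\item[(b)] $\|\nabla F_\xi(x)-M_\xi(x)J\|\le\xi$ and $\|\nabla p_\xi(x)-M_\xi(x)\|\le\xi$;
\item[(c)] some $y$ with $\|y-x\|\le\xi$ satisfies $\|\gS F(y)w\|\le\|M_\xi(x)^{1/2}Jw\|+\xi$;
\item[(d)] $\nabla F_\xi$ and $\nabla p_\xi$ are $\xi^{1-q}$-Lipschitz on $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat both maps at once by writing $\bar F(x)=(F(x),x)$ and $\bar J=(J,I)$. We work in the open $1$-neighborhood $O$ of $X$. Let $Z_k$ be the union of the strata of dimension at most $k$, which is compact, and let $\varrho_k(x)=\operatorname{dist}(x,Z_k)$.

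Fix a nondecreasing definable $C^2$ function $\chi$ that vanishes on $[0,2\kappa]$ for some $\kappa>0$, equals $1$ on $[1,\infty)$, and satisfies $r\chi'(r)\le1/(4m)$. A piecewise polynomial step from $0$ to $1$ on $[0,1]$ with slope at most $2$, composed with $1+(\log r)/(8m)$, will do. We choose radii $r_0,\dots,r_{m-1}$ in this order, each small in terms of $\xi$ and the earlier ones, and we put $r_m=1$.

\emph{Projections.} Let $U_k=\{x\in O:\varrho_{k-1}(x)>\kappa r_{k-1},\ \varrho_k(x)<2r_k\}$, where the first condition is omitted for $k=0$. Let $k<m$. For small $r_k$, the points of $Z_k$ nearest to any $x\in U_k$ lie in the compact set $Y_k=\{y\in Z_k:\varrho_{k-1}(y)\ge\kappa r_{k-1}/2\}$, with $Y_0=Z_0$. Near $Y_k$, the set $Z_k$ is a $C^3$ manifold. So for small $r_k$ the nearest point $\pi_k(x)$ is unique and $C^2$ on $U_k$. Write $P_k=P(\pi_k(x))$. As $r_k\to0$ we have, uniformly over $x\in U_k$ and $J\in\J(x)$,
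\begin{equation}\label{eq:local}
\begin{gathered}
\gS F(\pi_k(x))=P_kJ+o(1),\qquad\nabla(\bar F\circ\pi_k)(x)=P_k\bar J+o(1),\\
\bar F(x)-\bar F(\pi_k(x))=\bar J^\top(x-\pi_k(x))+o(\varrho_k(x)).
\end{gathered}
\end{equation}
Indeed, along a sequence of counterexamples we could assume that $x$ and $\pi_k(x)$ tend to some $y\in Y_k$ and that $J$ tends to an element of $\J(y)$. Then $P_k$ and $\nabla\pi_k(x)$ tend to $P(y)$, and we contradict (S1) or (S3). For $k=m$, the set $U_m$ lies in the open strata, $\pi_m(x)=x$, and \eqref{eq:local} holds without error.

\emph{Partition of unity.} Put $\chi_k=\chi(\varrho_k/r_k)$, $\Omega_k=\chi_0\cdots\chi_{k-1}$ and $\omega_k=\Omega_k(1-\chi_k)$. Since $\Omega_0=1$ and $\chi_m=0$, we have $\sum_{k=0}^m\omega_k=1$. The function $\chi_k$ is $C^2$ on $U_k$ and equals $1$ where $\varrho_k>r_k$. It is therefore $C^2$ on $\{\varrho_{k-1}>\kappa r_{k-1}\}$, which is a neighborhood of the support of $\Omega_k$. By induction, all $\Omega_k$ and $\omega_k$ are $C^2$ on $O$. The support of $\omega_k$ lies in $U_k$. With $\nu_k=(x-\pi_k(x))/\varrho_k=\nabla\varrho_k$, define
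\[
(F_\xi,p_\xi)=\sum_{k=0}^m\omega_k\,\bar F\circ\pi_k,\qquad
M_\xi=\sum_{k=0}^m\omega_kP_k+\sum_{k=0}^{m-1}\Omega_k\,\frac{\varrho_k}{r_k}\chi'\Big(\frac{\varrho_k}{r_k}\Big)\nu_k\nu_k^\top ,
\]
where terms with zero coefficient are omitted. The first sum in $M_\xi$ lies between $0$ and $I$, and the second between $0$ and $\frac14I$.

\emph{Properties (a)--(c).} Property (a) holds for small radii. Since $\sum_k\nabla\omega_k=0$,
\[
\nabla(F_\xi,p_\xi)=\sum_k\omega_k\nabla(\bar F\circ\pi_k)+\sum_{k<m}\big[\Omega_k\nabla\chi_k-(1-\chi_k)\nabla\Omega_k\big]\big(\bar F(x)-\bar F(\pi_k(x))\big)^\top .
\]
We have $\nabla\chi_k=r_k^{-1}\chi'(\varrho_k/r_k)\nu_k$. By \eqref{eq:local}, the first sum and the terms with $\nabla\chi_k$ add up to $M_\xi\bar J$, with an error at level $k$ that vanishes as $r_k\to0$. The term with $\nabla\Omega_k$ has norm $O(r_k\sum_{j<k}r_j^{-1})$, which also vanishes as $r_k\to0$. Choosing the radii in order gives (b). Next, $\|M_\xi^{1/2}Jw\|^2\ge\sum_k\omega_k\|P_kJw\|^2$. So some $k$ with $\omega_k(x)>0$ has $\|P_kJw\|\le\|M_\xi^{1/2}Jw\|$. By \eqref{eq:local}, the point $y=\pi_k(x)$ gives (c).

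\emph{Property (d).} Consider the tuples $(\xi,r_0,\dots,r_{m-1},L)$ for which the formulas above are well defined, give $C^2$ maps on $O$, satisfy (a)--(c), and have $L$-Lipschitz derivatives on $X$. This is a first-order condition, so the tuples form a definable set. We have shown that every $\xi\in(0,1)$ occurs in some tuple. The infimum of the admissible $L$ is thus a finite definable function of $\xi$. By its Puiseux expansion, it is less than $\xi^{1-q}$ for some $q\ge3$ and all small $\xi$.
\end{proof}

The next lemma adapts the curve selection proof of the \L ojasiewicz inequality \citep[see][]{kurdyka,bdls} to the map $V=(V_1,\dots,V_K)$ of \eqref{eq:V}.

\begin{lemma}\label{lem:kl}
For every $\eta\ge1$ and $c\in\R^K$ there are $r>0$ and $\theta\in[\frac12,1)$ such that every $(y,w)\in B\times\W$ with $\|V(y,w)-c\|<r$ satisfies
\[
g(y,w):=\|\gS F(y)w\|\ \ge\ \big(\min_i\,(V_i(y,w)-c_i)\big)_+^{\theta}.
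\]
\end{lemma}
\begin{proof}
First consider a definable curve $(y(t),w(t))$ in $B\times\W$ along which $V\to c'$ as $t\downarrow0$ and $V_i>c_i'$ for all $i$. We claim that
\begin{equation}\label{eq:curve}
g\big/\min_i(V_i-c_i')\to\infty .
\end{equation}
After substituting a power of $t$, the curve has bounded velocity and $y(t)$ lies in one stratum for small $t$. The Puiseux expansions give $\dot V_i\ge k(V_i-c_i')/t$ for some $k>0$ and all $i$. On the other hand, $\sum_iw_i(w-e_i)=0$, so $\sum_iw_i\dot V_i=\ip{\gS F(y)w}{\dot y}=O(g)$. This proves \eqref{eq:curve}.

Let $\varphi_r(s)$ be the infimum of $g$ over the pairs with $\|V-c\|<r$ and $\min_i(V_i-c_i)=s$, and let it be $1$ if there are none. Suppose $\varphi_r(s)/s$ is unbounded as $s\downarrow0$ for some $r$. Then the Puiseux expansion gives $\varphi_r(s)\ge s^\theta$ for some $\theta\in[\frac12,1)$ and all small $s$. The lemma follows after decreasing $r$.

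Otherwise, there are a definable function $C(r)$ and definable pairs $z(r,s)\in B\times\W$, for $r\in(0,1)$ and $s$ small in terms of $r$, at which
\[
\|V-c\|<r,\qquad\min_i(V_i-c_i)=s,\qquad g\le C(r)s .
\]
Let $v(r)=\lim_{s\downarrow0}V(z(r,s))-c$. Then $v(r)\ge0$ and $\|v(r)\|\le r$. So on some interval $(0,2r_0)$, the functions $C$ and $v$ are continuous, and each $v_i$ is identically zero or strictly increasing. Put $c'=c+v(r_0)$. For $t\in(0,r_0)$ and all small enough $s$, the pair $z(r_0+t,s)$ satisfies
\[
\|V-c-v(r_0+t)\|\le t,\qquad V_i-c_i'\ge s\quad\text{for all }i .
\]
The last inequality holds by construction when $v_i\equiv0$, and it holds otherwise because $v_i(r_0+t)>v_i(r_0)$. Select such an $s=s(t)$ definably. Along the resulting curve, $V\to c'$ and $g\le C(r_0+t)\min_i(V_i-c_i')$. This contradicts \eqref{eq:curve}.
\end{proof}

\section{Detailed Proofs for MGDA-FA}
Write $V_i(t)=V_i(x_t,w_t)$. Let $J_t\in\J(x_t)$ be the mean of $J(x_t;\zeta)$ over $\zeta$, and let $t^*=\inf\{t:x_t\notin\mathcal L\}$. All step sizes below are at most $1/(2G)$, so $x_t\in X$ for $t\le t^*$. The letter $C$ denotes constants that depend only on the problem.

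\begin{lemma}[Descent over a window]\label{lem:window}
Let $\xi\in(0,\xi_0]$ and $\eta\ge1$. Let $t'<t''$ be deterministic times with $\alpha_k\le\xi^q$ for $t'\le k<t''$. Put $A=\sum_{k=t'}^{t''-1}\alpha_k$, $E=C\xi(1+\eta A)$ and $a_k=\|M_\xi(x_k)^{1/2}J_kw_k\|$. With probability at least $1-CA\xi$, for all $i$ and all $t'\le s\le t\le\min\{t'',t^*\}$,
\begin{align}
V_i(t)&\le V_i(s)-\sum_{k=s}^{t-1}\alpha_ka_k^2+E,\label{eq:w1}\\
\|x_t-x_s\|&\le\sqrt{5/4}\,\sum_{k=s}^{t-1}\alpha_ka_k+E,\label{eq:w2}\\
\Big\|x_t-x_s+\sum_{k=s}^{t-1}\alpha_kJ_kw_k\Big\|&\le E.\label{eq:w3}
\end{align}
\end{lemma}
\begin{proof}
Let $\Delta_k=F(x_{k+1})-F(x_k)$, let $\hat\Delta_k$ be the same difference on the sample $\zeta_k'$, and let $\varepsilon_k=(J(x_k;\zeta_k)-J_k)w_k$. For $k<t^*$ we have $\|x_{k+1}-x_k\|\le G\alpha_k$ and $\|\Delta_k\|,\|\hat\Delta_k\|\le G^2\alpha_k$. The quantities
\begin{equation}\label{eq:mart}
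\ip{w_k-e_i}{\hat\Delta_k-\Delta_k},\qquad\alpha_k\ip{\nabla F_\xi(x_k)w_k}{\varepsilon_k},\qquad\alpha_k\nabla p_\xi(x_k)^\top\varepsilon_k,\qquad\alpha_k\varepsilon_k,
\end{equation}
set to zero for $k\ge t^*$, are martingale differences. For the first one, this uses that $\zeta_k'$ is independent of $(x_k,w_k,x_{k+1})$. By Lemma~\ref{lem:smooth}(b), they are bounded by $C\alpha_k$. Doob's inequality shows that all their partial sums from $t'$ have norm at most $\xi$, except with probability $C\xi^{-2}\sum_k\alpha_k^2\le CA\xi$. We work on this event, on which \eqref{eq:w3} is immediate.

The projection is nonexpansive, so $\|w_{k+1}-e_i\|^2\le\|w_k-e_i+\eta\hat\Delta_k\|^2$. Expanding the square gives
\begin{equation}\label{eq:onestep}
V_i(k+1)-V_i(k)\le\ip{w_k}{\Delta_k}+\ip{w_k-e_i}{\hat\Delta_k-\Delta_k}+\tfrac12\eta G^4\alpha_k^2 .
\end{equation}
Let $b_k=F(x_k)-F_\xi(x_k)$, so that $\|b_k\|\le\xi$ and $\Delta_k=F_\xi(x_{k+1})-F_\xi(x_k)+b_{k+1}-b_k$. Since $\|w_{k+1}-w_k\|\le\eta G^2\alpha_k$, summation by parts gives
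\[
\sum_{k=s}^{t-1}\ip{w_k}{b_{k+1}-b_k}=\ip{w_t}{b_t}-\ip{w_s}{b_s}-\sum_{k=s}^{t-1}\ip{w_{k+1}-w_k}{b_{k+1}}\le2\xi+\eta G^2A\xi .
\]
For the smooth part, Lemma~\ref{lem:smooth}(b,d) and $\xi^{1-q}\alpha_k\le\xi$ give
\begin{align*}
\ip{w_k}{F_\xi(x_{k+1})-F_\xi(x_k)}&\le-\alpha_k\ip{\nabla F_\xi(x_k)w_k}{J_kw_k+\varepsilon_k}+G^2\xi\alpha_k\\
&\le-\alpha_ka_k^2-\alpha_k\ip{\nabla F_\xi(x_k)w_k}{\varepsilon_k}+2G^2\xi\alpha_k .
\end{align*}
Summing \eqref{eq:onestep} and using the bounds on \eqref{eq:mart} proves \eqref{eq:w1}. In the same way,
\[
p_\xi(x_{k+1})-p_\xi(x_k)=-\alpha_kM_\xi(x_k)J_kw_k-\alpha_k\nabla p_\xi(x_k)^\top\varepsilon_k
\]
up to an error of norm at most $2G^2\xi\alpha_k$. Since $\|M_\xi(x_k)J_kw_k\|\le\sqrt{5/4}\,a_k$, summing and using Lemma~\ref{lem:smooth}(a) proves \eqref{eq:w2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
Let $Q=9q$, and let $\epsilon$ be small. Apply Lemma~\ref{lem:window} on $[0,T]$ with $\xi=\epsilon^9$. Then $A\le2\epsilon^{-3}$ and $E\le C\epsilon^5$, and the failure probability is at most $C\epsilon^6\le\epsilon$. At $t=\min\{T,t^*\}$, inequalities \eqref{eq:V} and \eqref{eq:w1} give $f_i(x_t)\le f_i(x_0)+\epsilon/2+E$ for all $i$. Thus $x_t\in\mathcal L$, and so $t^*>T$.

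Cut $[s,t)$ into groups of $N=\lceil\epsilon^2/\alpha\rceil$ consecutive steps and one shorter remainder. Put $h=N\alpha\in[\epsilon^2,2\epsilon^2]$. The iterates of a group are within $Gh\le\epsilon$ of each other. So the group average $\bar d$ of $J_kw_k$ belongs to $D_\epsilon(x_k)$ for every $k$ in the group. By \eqref{eq:w2}, \eqref{eq:w3}, the Cauchy--Schwarz inequality and $(u+v)^2\le\frac85u^2+\frac83v^2$, the sums over a group satisfy
\[
\alpha\sum_k\|d^*_\epsilon(x_k)\|^2\le h\|\bar d\|^2\le\frac1h\Big(\sqrt{5/4}\,\alpha\sum_ka_k+2E\Big)^2\le2\alpha\sum_ka_k^2+\frac{11E^2}{h}.
\]
There are at most $2\epsilon^{-5}$ groups, $E^2/h\le C\epsilon^8$, and the remainder contributes at most $G^2h$. Therefore
\[
\frac\alpha2\sum_{k=s}^{t-1}\|d^*_\epsilon(x_k)\|^2\le\alpha\sum_{k=s}^{t-1}a_k^2+C\epsilon^2\le f_i(x_s)-f_i(x_t)+\frac\epsilon2+C\epsilon^2,
\]
by \eqref{eq:w1} and \eqref{eq:V}. This gives \eqref{eq:main} for small $\epsilon$. Finally, take $s=0$ and $t=T$. Since $F$ is bounded on $\mathcal L$ and $\alpha T\ge\epsilon^{-3}$, the average of $\|d_\epsilon^*(x_t)\|^2$ is at most $C\epsilon^3\le\epsilon^2$. \qed

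\subsection{Proof of Theorem~\ref{thm:flow}}\label{app:flow}
By the Borel--Cantelli lemma, almost surely the event of Appendix~\ref{app:finite} occurs for all large $j$. These curves $\bar x_j$ are $G$-Lipschitz and start at $x_0$, so the Arzel\`a--Ascoli theorem gives relative compactness. Pass to a subsequence with limit $x(\cdot)$, and put $u=-\dot x$. For run $j$ and $k=\lfloor\tau/\alpha\rfloor$, let $v_j(\tau)=J_kw_k$ and $\bar a_j(\tau)=a_k$. These functions are uniformly bounded.

By \eqref{eq:w3}, $v_j\to u$ weakly in $L^2$ on every bounded interval. For each $r>0$ and all large $j$, we have $v_j(\tau)\in D_r(x(\tau))$ throughout the interval. These sets are closed and convex, so Mazur's lemma gives $u(\tau)\in D_r(x(\tau))$ almost everywhere. Since $\J$ is locally bounded with closed graph, $\bigcap_{r>0}D_r=D_0$. Hence $u(\tau)\in D_0(x(\tau))$ for almost every $\tau$.

For almost every $\tau$, the vector $u=u(\tau)$ is tangent to the stratum of $x(\tau)$, because the preimage of a stratum has only countably many isolated points. Fix such a $\tau$. By Lemma~\ref{lem:smooth}(c) and (S1), there are $y_j\to x(\tau)$ and $J'_j\in\J(y_j)$ with $\|P(y_j)J'_jw_k\|\le\bar a_j(\tau)+o(1)$. All cluster points of $J_k$ and $J'_j$ lie in $\J(x(\tau))$. So by (S1), both $J_k^\top u$ and $(J'_j)^\top u$ tend to $\gS F(x(\tau))^\top u$. With (S2), this gives
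\[
\ip{v_j(\tau)}{u}=\ip{P(y_j)J'_jw_k}{u}+o(1)\le\bar a_j(\tau)\|u\|+o(1).
\]
Thus $\liminf_j(\bar a_j^2-2\ip{v_j}{u}+\|u\|^2)\ge0$ almost everywhere. Fatou's lemma and weak convergence give $\liminf_j\int_I\bar a_j^2\ge\int_I\|u\|^2$ on every interval $I=[\tau',\tau'']$. Letting $j\to\infty$ in \eqref{eq:w1}, we obtain
\[
f_i(x(\tau''))-f_i(x(\tau'))\le-\int_I\|u\|^2 .
\]
By Definition~\ref{def:cons}, for almost every $\tau$ we have $\ip{Je_i}{u}\ge\|u\|^2$ for all $i$ and all $J\in\J(x(\tau))$. So $\ip{d}{u}\ge\|u\|^2$ for all $d\in D_0(x(\tau))$. Since $u$ belongs to this set, it is its shortest vector. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
In this proof, $C$ may also depend on $\eta$ and on the exponent $\theta$ below.

\smallskip
\textbf{Step 1: windows.} Let $p_0=4q/(4q+1)$, $\tau_t=\sum_{k<t}\alpha_k$ and $k_n=\min\{t:\tau_t\ge n\}$. Let $\xi_n=(n_0+n)^{-4}$, where the large integer $n_0$ is fixed below. For $t_0\ge1$ we have $\tau_t\le a(t+t_0)^{1-p_0}/(1-p_0)$, and $4q(1-p_0)=p_0<p$. So for $t_0$ large in terms of $n_0$, we have $\alpha_t(n_0+\tau_t)^{4q}\le1$ for all $t$. On the window $[k_n,k_{n+1})$, the step sizes are then at most $\xi_n^q$, and their sum lies in $[\frac12,\frac32]$.

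Apply Lemma~\ref{lem:window} on each window, with $\xi=\xi_n$ and error $E_n=C\xi_n$. Put $R_n=\sum_{j\ge n}E_j=O((n_0+n)^{-3})$. For large $n_0$, we have $R_0\le\delta$, and the failure probabilities sum to at most $\delta$. We work on the event that no window fails. Chaining \eqref{eq:w1} gives $V_i(t)\le V_i(s)+\delta$ for $s\le t\le t^*$. By \eqref{eq:V} and $1/\eta+\delta\le2$, this forces $t^*=\infty$ and proves (i).

\smallskip
\textbf{Step 2: the values converge.} Let $S_n^2=\sum_{k_n\le k<k_{n+1}}\alpha_ka_k^2$. By \eqref{eq:w1}, the bounded sequence $V_i(k_n)+R_n$ decreases by at least $S_n^2$ at step $n$. Call its limit $c_i$. For $k$ in window $n$,
\begin{equation}\label{eq:sand}
V_i(k_{n+1})-E_n\le V_i(k)\le V_i(k_n)+E_n ,
\end{equation}
so $V_i(t)\to c_i$. Define $u_n=\min_i(V_i(k_n)-c_i)+2R_n$. Then $u_n\ge R_n>0$ and $u_n-u_{n+1}\ge S_n^2$.

\smallskip
\textbf{Step 3: $\sum_nS_n<\infty$.} Some $k$ in window $n$ has $a_k\le\sqrt2S_n$. Lemma~\ref{lem:smooth}(c) gives a point $y$ within $\xi_n$ of $x_k$ with $g(y,w_k)\le\sqrt2S_n+\xi_n$. As $n\to\infty$ we have $V(y,w_k)\to c$, and \eqref{eq:sand} gives $\min_i(V_i(y,w_k)-c_i)\ge u_{n+1}-CR_n$. So for large $n$, Lemma~\ref{lem:kl} yields
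\[
u_{n+1}^\theta\le\sqrt2\,(S_n+CR_n^\theta).
\]
We finish with the summation argument of \citet{ab}. By concavity, $u_n^{1-\theta}-u_{n+1}^{1-\theta}\ge(1-\theta)u_n^{-\theta}S_n^2$. Combining this with the last display at index $n-1$ and the inequality of arithmetic and geometric means gives
\[
2S_n\le\frac{\sqrt2}{1-\theta}\big(u_n^{1-\theta}-u_{n+1}^{1-\theta}\big)+S_{n-1}+CR_{n-1}^\theta .
\]
Since $\theta\ge\frac12$, the terms $R_n^\theta=O(n^{-3/2})$ are summable. Summing over $n$ shows that $\sum_nS_n<\infty$.

\smallskip
\textbf{Step 4: the limit.} By \eqref{eq:w2} and the Cauchy--Schwarz inequality, $\|x_t-x_{k_n}\|\le2S_n+E_n$ for $k_n\le t\le k_{n+1}$. Hence $x_t$ converges to some $x_\infty$. The identity
\[
V_i(t)-V_j(t)=f_i(x_t)-f_j(x_t)-(w_{t,i}-w_{t,j})/\eta
\]
shows that all differences $w_{t,i}-w_{t,j}$ converge. The weights sum to one, so $w_t$ converges to some $w_\infty$. By \eqref{eq:w3}, the $\alpha_k$-weighted average of $J_kw_k$ over window $n$ tends to zero. Since $\J$ is locally bounded with closed graph, the distance from $J_kw_k$ to the compact convex set $\conv\{Jw_\infty:J\in\J(x_\infty)\}$ also tends to zero. This set therefore contains $0$, which proves (ii). \qed

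\end{document}
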